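# On the Sharp Region of Convergence of Projected Gradient Descent for Unit-Modulus Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent (PGD) is a standard method for unit-modulus least squares (UMLS). Vu, Raich, and Fu identified its linear rate $\rho$ near a nondegenerate local minimum, within a radius proportional to $1-\rho$, and left the enlargement of this region open. This manuscript determines the worst-case radius of convergence up to an absolute constant, for every admissible step size. The radius is an explicit function of the two extreme eigenvalues of the linearized iteration and one row norm of the imaginary part of a rotated Gram matrix. The new region contains the earlier one and retains the rate $\rho$. It does not shrink to a point as the step size tends to zero, and it shrinks at most like a square root at the stability limit. For a real rotated Gram matrix, the radius is at least of order $(1-\rho)^{1/6}$, the exponent is optimal, and we obtain the exact spectral threshold for global convergence. Matching counterexamples are constructed for all parameter values.

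**Index Terms:** Unit-modulus least squares, projected gradient descent, region of convergence.

## I. Introduction

Given $\Phi\in\mathbb C^{L\times N}$ and $h\in\mathbb C^L$, the UMLS problem is

$$\min_{w\in\mathcal C}\ \tfrac12\|\Phi w-h\|_2^2,\qquad \mathcal C=\{w\in\mathbb C^N:|w_1|=\dots=|w_N|=1\}.\tag{1}$$

It models designs in which only phases can be adjusted, such as phase-only beamforming [2], and it is NP-hard in general [3]. Tranter *et al.* [2] advocated PGD for large instances and proved sublinear convergence to the set of stationary points. Vu, Raich, and Fu [1] then proved local linear convergence with an explicit rate $\rho$. They observed that their region of convergence is conservative and listed its improvement as future work.

The proof in [1] bounds the nonlinear part of the iteration in norm and asks the linear part to absorb it. This gives a radius proportional to $1-\rho$, whatever the reason that $\rho$ is close to one. We use instead an exact identity between consecutive iterates, valid on all of $\mathcal C$. It separates the effects of a small step, a nearly unstable step, and an ill-conditioned Hessian. It also shows that the leading nonlinear term produced by the real part of the Gram matrix has a favorable sign. Under the hypotheses of [1], we obtain a larger region (Theorem 1) and prove that its radius is optimal in the worst case up to an absolute constant (Theorem 2).

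Section II fixes the notation and the algorithm, and Section III reviews earlier results. Section IV contains the analysis. Section V draws consequences for the step size, and Section VI concludes. Proofs of the lemmas are in the appendices.

## II. Problem Statement

### A. Notation

The imaginary unit is $j$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. For vectors, $x\circ y$, $x^2$, and $|x|$ are taken entrywise. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_N$. A positive number divided by zero is $+\infty$.

### B. Projected Gradient Descent for UMLS

From $w^{(0)}\in\mathcal C$, PGD with step size $\eta>0$ computes

$$w^{(k+1)}=\mathcal P_{\mathcal C}\big(w^{(k)}-\eta\Phi^H(\Phi w^{(k)}-h)\big).\tag{2}$$

As in [1], $\mathcal P_{\mathcal C}$ divides each nonzero entry by its modulus and maps a zero entry to $1$.

## III. Preliminaries

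### A. Existing Convergence Results on PGD for UMLS

A point $w^*\in\mathcal C$ is stationary if $\Phi^H(\Phi w^*-h)=\Gamma w^*$ for a real diagonal matrix $\Gamma$ of Lagrange multipliers. Define

$$G=\operatorname{diag}(w^*)^H\Phi^H\Phi\operatorname{diag}(w^*),\qquad H=\Re G-\Gamma,$$

$$D=I-\eta\Gamma,\qquad M=I-\eta D^{-1}H.$$

Here $G$ is the rotated Gram matrix, $H$ is the reduced Riemannian Hessian, and $M$ is the matrix $M_\eta$ of [1]. Let $\rho$ be its spectral radius. The hypotheses of [1] are:

- **(C1)** $H\succ0$.
- **(C2)** $D$ is invertible.
- **(C3)** $\rho<1$.

Under them, [1, Theorem 1 and Lemma 9] give convergence whenever $e_0<c_0$, where $e_k=\|w^{(k)}-w^*\|_2$ and

$$c_0=\frac{1-\rho}{2c_\eta(c_\eta+1)\chi},\qquad c_\eta=\|D^{-1}(I-\eta G)\|_2,\qquad \chi=\frac{\max_iD_{ii}}{\min_iD_{ii}}.\tag{3}$$

For $e_0<\rho c_0$, the error bound of [1, Lemma 9] is

$$e_k\le\big(1-e_0/(\rho c_0)\big)^{-1}\sqrt\chi\,\rho^ke_0.\tag{4}$$

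The framework of Vu and Raich [4] for general constraint sets also yields a radius proportional to $1-\rho$. We know of no larger region under (C1)–(C3) alone. Table I summarizes the comparison.

**Table I.** Guaranteed radii. The stability limit is denoted by $\eta_{\max}$, and the last column uses the weighted norm of Section IV-A.

| Regime | Radius in [1] | This work |
|---|---|---|
| Fixed problem, $\eta\to0$ | $O(\eta)$ | Bounded away from $0$ |
| Fixed problem, $\eta\uparrow\eta_{\max}$ | $O(\eta_{\max}-\eta)$ | $\Omega(\sqrt{\eta_{\max}-\eta})$ |
| $G$ real, $\rho\to1$ | $O(1-\rho)$ | At least $(1-\rho)^{1/6}/23$ |
| $G$ real, $\lambda_1(M)+\rho<1$ | Finite if $\rho>0$ | Infinite |
| Matching counterexamples | None | All parameter values |

### B. Related Iterations

The generalized power method for phase synchronization is a PGD iteration on $\mathcal C$. Its analyses [5]–[7] assume a rank-one signal with small noise, which is not available here. The projection inequality of [6, Proposition 1] does apply, and for real $G$ it gives global convergence when $\rho<1/2$. Our condition $\lambda_1(M)+\rho<1$ is weaker and allows $\rho$ arbitrarily close to one.

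Square-root scaling at a stability limit is familiar from period-doubling bifurcations [8]; see [9] for a bifurcation analysis of unconstrained gradient descent. The cubic correction in our Lyapunov functions is in the spirit of normal form theory [8]. One of our counterexamples uses the two-step energy of symmetric networks, due to Goles and Olivos [10] and Marcus and Westervelt [11]. The rescaling by $D$ and the weighted norm come from [1].

## IV. Convergence Analysis

We first define the parameters of a solution and derive the basic identity. We then state the two theorems and prove them.

### A. Solution Properties

**Lemma 1.** *Assume (C1). Then (C2) and (C3) both hold if and only if $\eta\lambda_1(H+2\Gamma)<2$. In that case $D\succ0$.*

The proof is in Appendix A. From now on, (C1)–(C3) are in force. With $\pi_i=D_{ii}/\min_lD_{ll}\ge1$, set

$$\langle x,y\rangle=\sum_i\pi_i\Re(\bar x_iy_i),\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\sum_i\pi_i|x_i|.$$

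Thus $\|x\|_2\le\|x\|\le\sqrt\chi\|x\|_2$. In this inner product, $M$ is self-adjoint and $T=\eta D^{-1}\Im G$ is skew-adjoint.

**Definition 1.** The *parameters* of $(w^*,\eta)$ are

$$\alpha=1-\lambda_1(M),\qquad \beta=1+\lambda_N(M),\qquad \sigma=\max_i\Big(\sum_lT_{il}^2/\pi_l\Big)^{1/2}.$$

We also write

$$g=\min\{\alpha,\beta\}=1-\rho,\qquad \ell=2-\beta,\qquad \varepsilon=\alpha+g-1=1-\lambda_1(M)-\rho.$$

We have $\alpha,\beta>0$ and $\alpha+\beta\le2$. Hence $g\le\alpha\le\ell<2$ and $\alpha g\le1$. The Cauchy–Schwarz inequality gives

$$\|Tx\|_\infty\le\sigma\|x\|,\qquad |\langle y,Tx\rangle|\le\sigma\|y\|_1\|x\|.\tag{5}$$

The form $q(x,y)=\|x\|^2+\|y\|^2-2\langle y,Mx\rangle$ satisfies

$$q(x,y)=\|y-Mx\|^2+\langle x,(I-M^2)x\rangle.\tag{6}$$

It also equals $\frac12\langle x+y,(I-M)(x+y)\rangle+\frac12\langle x-y,(I+M)(x-y)\rangle$, so

$$q(x,y)\ge\tfrac\alpha2\|x+y\|^2+\tfrac\beta2\|x-y\|^2\ge g(\|x\|^2+\|y\|^2).\tag{7}$$

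### B. Algorithm Properties

For $w\in\mathcal C$, write

$$v=\overline{w^*}\circ w,\qquad \delta=v-\mathbf 1=-u+js,\qquad r=\|\delta\|=\|w-w^*\|,$$

with $u,s$ real. The unit-modulus constraint gives

$$2u=s^2+u^2\ge0,\qquad \|u\|_\infty\le\|u\|\le\|u\|_1=r^2/2.\tag{8}$$

A prime marks the corresponding quantity after one PGD step.

**Lemma 2.** *We have $z=|z|\circ v'$, where*

$$z=\mathbf 1+(M-jT)\delta=(\mathbf 1-Mu+Ts)+j(Ms+Tu).\tag{9}$$

For one step, abbreviate

$$q_s=q(s,s'),\qquad q_u=q(u,u'),\qquad \bar r=\max\{r,r'\},$$

$$S^2=\|s\|^2+\|s'\|^2,\qquad U^2=\|u\|^2+\|u'\|^2.$$

**Proposition 1.** *For every $w\in\mathcal C$,*

$$r'^2+\langle|z|,u'^2\rangle=\langle s',Ms\rangle+2\langle u',Mu\rangle-2\langle u',Ts\rangle-\langle u,Ts'\rangle.\tag{10}$$

*Equivalently,*

$$r^2-r'^2=q_s+2q_u-U^2+2\langle|z|,u'^2\rangle+4\langle u',Ts\rangle+2\langle u,Ts'\rangle.\tag{11}$$

Both statements are proved in Appendix A. The same matrix $M$ acts on the tangential error $s$ and on the normal error $u$. This is where we use the complex structure of (1), and our theorems are not claimed for general real least squares over a product of circles.

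### C. Main Results

Define

$$\omega=\max\Big\{\Big(\frac g\ell\Big)^{1/6},\Big(\frac\alpha\ell\Big)^{1/4}\Big\},\qquad R_1=\min\Big\{\frac{\sqrt{\alpha g}}\sigma,\ \omega\Big\},$$

$$R_2=\begin{cases}\min\big\{\sqrt{\alpha g},\sqrt{\varepsilon(\varepsilon+g)}\big\}/\sigma&\text{if }\varepsilon>0,\\0&\text{if }\varepsilon\le0,\end{cases}\qquad R_*=\max\{R_1,R_2\}.$$

Let also $R_0=2g/(\rho+3\sigma)$.

**Theorem 1.** *Let $w^*$ be a stationary point of (1), assume (C1)–(C3), and put $r_k=\|w^{(k)}-w^*\|$. If*

$$r_0<\max\{R_*/20,\ R_0\},$$

*then PGD converges to $w^*$, and $r_k=O(\rho^k)$ when $\rho>0$. More precisely, the following hold for all $k\ge0$.*

*(a) If $r_0\le R_1/20$ and $\rho>0$, then*

$$r_k\le\exp\Big(\frac{20r_0}{\rho R_1}\Big)\rho^kr_0.$$

*If $r_0\le R_1/20$ and $\rho=0$, then $r_{k+1}\le3r_k^2/R_1$.*

*(b) If $\varepsilon>0$ and $r_0\le R_2/20$, then $r_k\le1.1\,(1-\min\{\varepsilon,g\}/5)^kr_0$.*

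*(c) If $r_0<R_0$, then $r_{k+1}\le(\rho+gr_k/R_0)r_k$.*

Parts (a) and (b) give the gain in order. Part (c) ensures that nothing is lost in the constants.

**Remark 1.** Theorem 1 implies (3) and (4). The matrix $M-jT=D^{-1}(I-\eta G)$ is self-adjoint, so its weighted operator norm equals its spectral radius and is at most $c_\eta$. Applying it to real vectors gives $\rho,\sigma\le c_\eta$. Therefore $R_0\ge g/(2c_\eta)\ge\chi c_0$, while $r_0\le\sqrt\chi e_0$. For $r_0<\rho R_0$, the recursion in (c) yields $r_k\le(1-r_0/(\rho R_0))^{-1}\rho^kr_0$ by [1, Lemma 14], and (4) follows.

To state the converse, let $\mathcal R(\alpha,\beta,\sigma)$ be the supremum of the numbers $R$ with the following property. For every instance of (1), in any dimension, and every pair $(w^*,\eta)$ satisfying (C1)–(C3) with these parameters, PGD converges to $w^*$ whenever $r_0<R$.

**Theorem 2.** *For all $\alpha,\beta>0$ with $\alpha+\beta\le2$ and all $\sigma\ge0$,*

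$$R_*/20\le\mathcal R(\alpha,\beta,\sigma)\le32R_*.$$

*The upper bound already holds for instances with $\chi=1$, where $\|\cdot\|$ is the Euclidean norm.*

In particular, the parameters guarantee convergence from every point of $\mathcal C$ if $\sigma=0$ and $\lambda_1(M)+\rho<1$, and in no other case. Taking $\sigma=0$ and $\alpha=\beta\to0$ shows that the exponent $1/6$ cannot be lowered.

### D. Proof of Theorem 1

The four lemmas of this subsection are proved in Appendix B. The first limits the growth of the error in one step.

**Lemma 3.** *For every $w\in\mathcal C$, we have $(1-\sigma r)r'\le\big(\rho+(\rho+\sigma)r/2\big)r$.*

We use the two Lyapunov functions

$$W_1=r^2+\|u\|^2-\langle u,Ts\rangle,\qquad W_2=r^2-\langle u,Ts\rangle.$$

With $C=\langle2u+u',T(s+s')\rangle-3\langle u-u',Ts\rangle$, identity (11) becomes

$$W_1-W_1'=q_s+2q_u+2\langle|z|-\mathbf 1,u'^2\rangle+C,\tag{12}$$

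$$W_2-W_2'=q_s+2q_u-U^2+2\langle|z|,u'^2\rangle+C.\tag{13}$$

The correction $-\langle u,Ts\rangle$ makes $C$ vanish on a pure oscillation $(u',s')=(u,-s)$. This is why $\sqrt{\alpha g}$ appears below in place of $g$.

**Lemma 4.** *For every $w\in\mathcal C$, we have $|C|\le5\sigma\bar r\,q_s/\sqrt{\alpha g}+3\sigma U^2S$.*

**Lemma 5.** *If $\bar r\le R_1/7$, then $W_1-W_1'\ge(1-6\bar r/R_1)(1-\rho^2)r^2$.*

**Lemma 6.** *Let $\varepsilon>0$. Then $(1-3\sigma r)r'^2\le r^2$. If also $\bar r\le R_2/10$, then $W_2-W_2'\ge(1-10\bar r/R_2)\min\{\varepsilon,g\}r^2$.*

**Invariance.** Take $i=1$ for part (a) and $i=2$ for part (b). Put $x_k=r_k/R_i$ and $\bar x_k=\max\{x_k,x_{k+1}\}$, and let $W^{(k)}$ be the value of $W_i$ at step $k$. We have $\sigma r_k\le x_k$, and also $r_k\le x_k$ when $i=1$. By (5) and (8),

$$|W^{(k)}-r_k^2|\le x_kr_k^2\qquad\text{if }x_k\le1.\tag{14}$$

When $i=1$ and $x_k\le1/3$, Lemma 3 gives

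$$r_{k+1}\le\frac{\rho+x_k}{1-x_k}\,r_k\le(\rho+3x_k)r_k.\tag{15}$$

We show by induction that $r_k\le1.1r_0$ and that $W^{(k)}$ is nonincreasing. If this holds up to step $k$, then $x_k\le0.055$. Inequality (15) for $i=1$, or the first claim of Lemma 6 for $i=2$, gives $x_{k+1}\le1/15$. Lemma 5 or 6 then gives $W^{(k+1)}\le W^{(k)}$. By (14),

$$r_{k+1}^2\le\tfrac{15}{14}\cdot\tfrac{21}{20}\,r_0^2\le(1.1r_0)^2.$$

This closes the induction. In particular, $\bar x_k\le0.055$ for all $k$.

**Part (a).** If $\rho\le0.7$, then (15) gives $x_k\le0.85^kx_0$. For $\rho=0$, (15) is the claim. Otherwise,

$$r_k\le\rho^kr_0\exp\Big(\frac3\rho\sum_lx_l\Big)\le e^{20x_0/\rho}\rho^kr_0.$$

Let $\rho>0.7$ and $\theta=1-0.3(1-\rho^2)$. Lemma 5 and (14) imply

$$W^{(k+1)}\le\big(\rho^2+7(1-\rho^2)\bar x_k\big)W^{(k)}\le\theta^2W^{(k)}.$$

Hence $\bar x_k\le1.1\theta^kx_0$, and $(1-\rho^2)\sum_k\bar x_k\le11x_0/3$. Multiplying the first inequality over the steps gives

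$$r_k^2\le\frac{1+x_0}{1-1.1x_0}\exp\Big(\frac{77x_0}{3\rho^2}\Big)\rho^{2k}r_0^2\le\exp\Big(\frac{28x_0}{\rho^2}\Big)\rho^{2k}r_0^2,$$

because the leading fraction is at most $e^{2.2x_0}$. The claim follows from $14/\rho^2\le20/\rho$.

**Part (b).** Lemma 6 and (14) give $W^{(k+1)}\le(1-0.4\min\{\varepsilon,g\})W^{(k)}$. Iterate, apply (14) again, and take square roots.

**Part (c).** If $\rho=\sigma=0$, then $r'=0$ by Lemma 3. Otherwise $\sigma R_0<1$, and

$$F(r)=\frac{\rho+(\rho+\sigma)r/2}{1-\sigma r}$$

is convex on $[0,R_0]$, with $F(0)=\rho$ and $F(R_0)=1$. Thus $F(r)\le\rho+gr/R_0$, and Lemma 3 proves (c) by induction.

In all three cases $r_k\to0$. The iterates therefore enter the region of (a), which gives $r_k=O(\rho^k)$ for $\rho>0$. ∎

### E. Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound, the next lemma lets us design $M$ and $T$ freely.

**Lemma 7.** *Let $M$ be real symmetric with spectrum in $[\beta-1,1-\alpha]$. Let $T$ be real skew-symmetric with rows of Euclidean norm at most $\sigma$. After two stationary coordinates are appended, iteration (9), with $v_i'=-1$ whenever $z_i=0$, is PGD for a UMLS instance that satisfies (C1)–(C3), has $\chi=1$, and has parameters exactly $(\alpha,\beta,\sigma)$.*

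Three constructions then supply initial points from which PGD does not converge to $w^*$.

**Lemma 8.** *If $\sigma>0$, then $\mathcal R\le4\sqrt{\alpha g}/\sigma$.*

**Lemma 9.** *If $\omega\le1/16$, then $\mathcal R\le20\omega$.*

**Lemma 10.** *If $\varepsilon\le0$, then $\mathcal R\le2$. If $\varepsilon>0$ and $\sigma>0$, then $\mathcal R\le3\max\{1,\sqrt{\varepsilon(\varepsilon+g)}/\sigma\}$.*

The proofs are in Appendix C. If $\varepsilon\le0$, then $\mathcal R\le32\omega$, by Lemma 9 when $\omega\le1/16$ and by Lemma 10 otherwise. Together with Lemma 8, this gives $\mathcal R\le32R_1=32R_*$.

If $\varepsilon>0$ and $\sigma=0$, then $R_*=\infty$ and there is nothing to prove. If $\varepsilon>0$ and $\sigma>0$, then $\alpha>1/2$, so $\omega>1/\sqrt2$. Since

$$R_*=\min\Big\{\sqrt{\alpha g}/\sigma,\ \max\big\{\omega,\sqrt{\varepsilon(\varepsilon+g)}/\sigma\big\}\Big\},$$

Lemmas 8 and 10 give $\mathcal R\le5R_*$. ∎

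## V. Choice of the Step Size

Fix an instance and a point $w^*$ satisfying (C1), and suppose that $\lambda_1(H+2\Gamma)>0$. By Lemma 1, the admissible steps are $0<\eta<\eta_{\max}=2/\lambda_1(H+2\Gamma)$. Since $c_0\le g/(2\rho(1+\rho))$, the radius of [1] vanishes at least linearly at both ends of this interval.

**Corollary 1.** *There is $\kappa>0$, independent of $\eta\in(0,\eta_{\max})$, such that Theorem 1(a) applies whenever*

$$\|w^{(0)}-w^*\|_2\le\kappa\sqrt{1-\eta/\eta_{\max}}.$$

*If $G$ is real, the square-root factor can be omitted.*

*Proof.* We have $D=I$ at $\eta=0$, and $2D\succeq\eta H\succ0$ on $(0,\eta_{\max}]$. Hence $d_-I\preceq D\preceq d_+I$ on $[0,\eta_{\max}]$ for some $d_\pm>0$, and $\chi$ is bounded. Rayleigh quotients and the definition of $T$ give

$$\alpha\ge\frac{\eta\lambda_N(H)}{d_+},\quad \ell\le\frac{\eta\lambda_1(H)}{d_-},\quad \beta\ge\frac{2(1-\eta/\eta_{\max})}{d_+},\quad \sigma\le\frac{\eta\|\Im G\|_2}{d_-}.$$

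So $\omega\ge(\alpha/\ell)^{1/4}$ and $\alpha/\sigma$ are bounded away from zero. Finally, $\sqrt{\alpha g}/\sigma\ge(\alpha/\sigma)\sqrt{\beta/2}$. ∎

By Theorem 2, a radius of order $1-\rho$ remains the worst case when $\alpha=\beta\to0$ and $\sigma$ is of order one. Ill-conditioning alone costs much less. For example, take $\chi=1$, $\sigma=0$, and $\alpha=\beta=10^{-6}$. Then $c_0<2.6\times10^{-7}$, whereas $R_1/20>4.4\times10^{-3}$.

## VI. Conclusion and Future Work

We determined the worst-case region of convergence of PGD for UMLS up to an absolute constant, under the hypotheses of [1] and with the same linear rate. The constants $1/20$ and $32$ have not been optimized, and an individual instance may have a much larger basin than the worst one with its parameters. Two of the constructions use large $N$, so the sharp radius in a fixed dimension remains open. Another question is whether Proposition 1 extends to the backtracking and accelerated variants proposed in [1].

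## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

*Proof of Lemma 1.* Under (C2), $M$ is similar to $I-\eta H^{1/2}D^{-1}H^{1/2}$. Hence (C3) forces $D\succ0$, as in [1, Lemma 5]. The inequality $\eta\lambda_1(H+2\Gamma)<2$ is equivalent to $\eta H\prec2D$, which also forces $D\succ0$. When $D\succ0$, the matrix $M$ is similar to $I-\eta D^{-1/2}HD^{-1/2}$. Thus $\rho<1$ exactly when $\eta H\prec2D$. ∎

*Proof of Lemma 2.* Multiply the argument of the projection in (2) entrywise by $\overline{w^*}$. By stationarity, the result is

$$v-\eta(G\delta+\Gamma\mathbf 1)=D\mathbf 1+(I-\eta G)\delta=Dz.$$

The positive diagonal factor $D$ does not change phases. Where $z_i=0$, the relation $z_i=|z_i|v_i'$ is trivial. ∎

*Proof of Proposition 1.* Lemma 2 gives $\Im z=|z|\circ s'$ and $\Re z=|z|\circ(\mathbf 1-u')$. Since $s'^2=2u'-u'^2$,

$$s'\circ\Im z-2u'\circ\Re z=|z|\circ u'^2.$$

Sum with the weights $\pi_i$ and insert (9). Using $2\langle u',\mathbf 1\rangle=r'^2$ and $\langle s',Tu\rangle=-\langle u,Ts'\rangle$ gives (10). To obtain (11), double (10) and substitute $2\langle s',Ms\rangle=S^2-q_s$, $2\langle u',Mu\rangle=U^2-q_u$, and $S^2+U^2=r^2+r'^2$. ∎

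## Appendix B: Proofs of Lemmas 3–6

*Proof of Lemma 3.* The terms of (10) that involve $M$ add up to $\langle\delta',M\delta\rangle+\langle u',Mu\rangle$. By (5), (8), and $\|u'\|\le r'$,

$$r'^2\le\rho rr'+\tfrac12\rho r^2r'+\sigma rr'^2+\tfrac12\sigma r^2r'.$$

Divide by $r'$. The case $r'=0$ is trivial. ∎

*Proof of Lemma 4.* Substituting $2u=s^2+u^2$ and $2u'=s'^2+u'^2$ gives $C=C_s+C_u$, where

$$C_s=\langle s^2+\tfrac12s'^2,T(s+s')\rangle-\tfrac32\langle(s+s')\circ(s-s'),Ts\rangle,$$

$$C_u=\langle u^2+\tfrac12u'^2,T(s+s')\rangle-\tfrac32\langle u^2-u'^2,Ts\rangle.$$

By (5) and the Cauchy–Schwarz inequality,

$$\begin{aligned}|C_s|&\le\sigma\|s+s'\|\big(\|s\|^2+\tfrac12\|s'\|^2+\tfrac32\|s\|\|s-s'\|\big)\\&\le\sigma\|s+s'\|\,\bar r\big(\tfrac52\|s\|+2\|s'\|\big)\le\tfrac{\sqrt{41}}2\sigma\bar r\|s+s'\|S.\end{aligned}$$

By (7), $\|s+s'\|\le\sqrt{2q_s/\alpha}$ and $S\le\sqrt{q_s/g}$. The resulting constant is $\sqrt{82}/2<5$. Similarly,

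$$|C_u|\le\sigma U^2\big(\|s+s'\|+\tfrac32\|s\|\big)\le3\sigma U^2S.\qquad∎$$

*Proof of Lemma 5.* Let $x=\bar r/R_1$ and $Q=q_s+q_u=q(\delta,\delta')$. Then $\bar r\le x$, $\bar r/\omega\le x$, and $\sigma\bar r/\sqrt{\alpha g}\le x$. By (7) and $u,u'\ge0$,

$$\bar r^2\le Q/g,\qquad S^2\le Q/g,\qquad U^2\le\|u+u'\|^2\le2Q/\alpha.\tag{16}$$

Since also $U\le\bar r^2/\sqrt2$ by (8), we obtain

$$U^2\le\bar r^2\sqrt{Q/\alpha}.\tag{17}$$

Next we bound $|z|-\mathbf 1$. If $\ell\ge1$, put $\zeta=M\delta-\delta'$, so that $z-v'=\zeta-jT\delta$. If $\ell<1$, put $\zeta=(M-I)\delta$, so that $z-v=\zeta-jT\delta$. The entries of $v$ and $v'$ have modulus one, so in both cases

$$\big||z_i|-1\big|\le|\zeta_i|+\sigma r.$$

Moreover, $\|\zeta\|^2\le\ell Q$ by (6). For $\ell\ge1$ this is immediate. For $\ell<1$, each eigenvalue $\lambda$ of $M$ lies in $[1-\ell,1)$ and so satisfies $(1-\lambda)^2\le\ell(1-\lambda^2)$. Using $\|u'\|_\infty\le\bar r^2/2$, we conclude that

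$$2\big|\langle|z|-\mathbf 1,u'^2\rangle\big|\le\bar r^2\sqrt{\ell Q}\,\|u'\|+2\sigma rU^2.\tag{18}$$

By (8) and (16), $\|u'\|$ is at most both $\sqrt{2Q/\alpha}$ and $\frac{\bar r}2\sqrt{Q/g}$. The first term on the right of (18) is therefore at most

$$Q\min\Big\{\sqrt2\,\bar r^2\sqrt{\ell/\alpha},\ \tfrac12\bar r^3\sqrt{\ell/g}\Big\}\le\sqrt2\,x^2Q,$$

where we use the entry that corresponds to the maximum defining $\omega$. By (16) and (17),

$$2\sigma rU^2+3\sigma U^2S\le5\sigma\bar r^2Q/\sqrt{\alpha g}\le5x^2Q.$$

Insert these bounds and Lemma 4 into (12). For $x\le1/7$,

$$W_1-W_1'\ge\big(1-5x-(5+\sqrt2)x^2\big)Q\ge(1-6x)Q.$$

Finally, $Q\ge(1-\rho^2)r^2$ by (6). ∎

*Proof of Lemma 6.* By (7) and $u,u'\ge0$,

$$\begin{aligned}2q_u-U^2&\ge(\alpha-\tfrac12)\|u+u'\|^2+(g-\tfrac12)\|u-u'\|^2\\&=\varepsilon U^2+2(\alpha-g)\langle u,u'\rangle\ge\varepsilon U^2.\end{aligned}$$

Thus $Q_2=q_s+2q_u-U^2$ satisfies $Q_2\ge q_s$ and $Q_2\ge gS^2+\varepsilon U^2$. In particular, (11) gives $r'^2-r^2\le2\sigma rr'^2+\sigma r^2r'$. This proves the first claim when $r'\ge r$, and that claim is trivial otherwise.

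Put $\psi=\sqrt{\varepsilon(\varepsilon+g)}\le\varepsilon+\sqrt{\varepsilon g}$. Since $\varepsilon U^2\le Q_2$, $2\sqrt{\varepsilon g}\,US\le Q_2$, and $S^2+U^2\le2\bar r^2$,

$$\psi U^2S\le(S+U/2)Q_2\le\sqrt{5/2}\,\bar rQ_2.$$

Lemma 4 now gives

$$|C|\le5\sigma\bar r\Big(\frac1{\sqrt{\alpha g}}+\frac1\psi\Big)Q_2\le\frac{10\bar r}{R_2}Q_2.$$

The second claim follows from (13) and $Q_2\ge\min\{\varepsilon,g\}r^2$. ∎

## Appendix C: Proofs of Lemmas 7–10

All weights in this appendix equal one. Set $\tau=1$ if $\alpha\le\beta$ and $\tau=-1$ otherwise. Then $\lambda=\tau\rho$ is an endpoint of $[\beta-1,1-\alpha]$.

*Proof of Lemma 7.* Append the diagonal block $\operatorname{diag}(1-\alpha,\beta-1)$ to $M$, and the diagonal block $\left[\begin{smallmatrix}0&\sigma\\-\sigma&0\end{smallmatrix}\right]$ to $T$. This makes the parameters exact. The new coordinates stay at $v_i=1$ if they start there.

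Choose $d\in(0,1)$ so small that the Hermitian matrix $G=I-d(M-jT)$ is positive definite. Take

$$\eta=1,\qquad w^*=-\mathbf 1,\qquad \Phi=G^{1/2},\qquad h=\Phi w^*-(1-d)\Phi^{-1}w^*.$$

Then $\Gamma=(1-d)I$, $D=dI$, and $H=d(I-M)\succ0$, and the prescribed $M$ and $T$ are recovered. A zero entry is projected to $w_i=1$, that is, to $v_i=-1$. ∎

*Proof of Lemma 8.* For two feasible errors, define the two-step energy

$$E(\delta,\tilde\delta)=\|\delta\|^2+\|\tilde\delta\|^2-2\langle\tilde\delta,(M-jT)\delta\rangle.$$

It is symmetric in its arguments. It also equals $\|\delta\|^2-2\langle\tilde\delta,z\rangle$, so a PGD step minimizes it over $\tilde\delta$. Hence $E(\delta^{(k)},\delta^{(k+1)})$ is nonincreasing. Since $E(0,0)=0$, PGD cannot converge to $w^*$ from $\delta$ if $E(\delta,\tilde\delta)<0$ for some feasible $\tilde\delta$.

Use two blocks of size $n$, with

$$M=\begin{bmatrix}\lambda I&0\\0&(1-\alpha)I\end{bmatrix},\qquad T=\frac\sigma{\sqrt n}\begin{bmatrix}0&-\mathbf 1\mathbf 1^\top\\\mathbf 1\mathbf 1^\top&0\end{bmatrix}.$$

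Let $v$ and $\tilde v$ have positive real parts and imaginary parts

$$s=(X\mathbf 1,Y\mathbf 1)/\sqrt n,\qquad \tilde s=(\tau X\mathbf 1,Y\mathbf 1)/\sqrt n.$$

Then $\tilde u=u$ and $E=q(s,\tilde s)+q(u,u)+2\langle u,T(s+\tilde s)\rangle$. As $n\to\infty$, we have $\|u\|\to0$, while the block sums of $u$ tend to $X^2/2$ and $Y^2/2$. Therefore

$$E\to2gX^2+2\alpha Y^2-2\sigma X^2Y+(1+\tau)\sigma XY^2.$$

Choose $X=-3\sqrt{\alpha g}/\sigma$ and $Y=2g/\sigma$. The limit is then at most $-10\alpha g^2/\sigma^2<0$, and $r^2\to X^2+Y^2\le13\alpha g/\sigma^2$. Any sufficiently large $n$ proves the lemma. ∎

*Proof of Lemma 9.* We use the symmetric rank-one secant formula. If $a>0$, $x\ne0$, and $x^\top y\ge2a\|x\|^2$, then

$$P(x,y,a)=aI+\frac{(y-ax)(y-ax)^\top}{x^\top(y-ax)}$$

is symmetric and maps $x$ to $y$. Its eigenvalues are at least $a$, and the largest is

$$\frac{\|y\|^2-ax^\top y}{x^\top y-a\|x\|^2}\le\frac{2\|y\|^2}{x^\top y}.$$

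Put $\nu=32\omega^2\le1/8$ and $\mu=\ell\nu^2/48$. In $\mathbb R^2$, define entrywise

$$u=(\nu,2\nu),\quad c=\mathbf 1-u,\quad s=\sqrt{\mathbf 1-c^2},\quad t=s/c,\quad y=\mu(2+\nu/2,-1).$$

Then $\|u\|^2=5\nu^2$, $\|s\|^2\le6\nu$, $\|t\circ y\|^2\le\|y\|^2\le6\mu^2$, and $u^\top y=\mu\nu^2/2$. Since $s\circ t=2u+u^2/c$,

$$-s^\top(t\circ y)=\mu\nu^2\Big(\frac4{1-2\nu}-\frac{2+\nu/2}{1-\nu}-1\Big)\ge\mu\nu^2,$$

where we used $(2+\nu/2)/(1-\nu)\le2/(1-2\nu)$. The definition of $\omega$ gives

$$\alpha\le\ell\omega^4\le\mu/20,\qquad g\le\ell\omega^6\le\mu\nu/12.$$

Thus $P_1=P(u,y,\alpha)$ and $P_2=P(s,-t\circ y,g)$ are well defined, with spectra in $[\alpha,\ell/2]$ and $[g,\ell/2]$, respectively.

Take $T=0$. On $\mathbb R^4$, let $M$ act as $I-P_1$ on vectors $(x,x)$ and as $\tau(I-P_2)$ on vectors $(x,-x)$. Since $\alpha<1$ and $\ell<2$, its spectrum lies in $[\beta-1,1-\alpha]$.

At $v=(c+js,c-js)$, the two halves of (9) are

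$$c+y\pm j\tau(s+t\circ y)=(c+y)\circ(\mathbf 1\pm j\tau t).$$

As $c+y>0$, we get $v'=v$ if $\tau=1$ and $v'=\bar v$ if $\tau=-1$. The iteration commutes with conjugation, so $v$ is periodic. Its distance from $\mathbf 1$ is $\sqrt{12\nu}<20\omega$. ∎

*Proof of Lemma 10.* Suppose first that $\varepsilon,\sigma>0$. Use four blocks of sizes $n,n,m,m$, where $n=\lfloor g\varepsilon/\sigma^2\rfloor+1$ and $m\ge n$. Let $M$ equal

$$\frac12\begin{bmatrix}1-\alpha+\lambda&1-\alpha-\lambda\\1-\alpha-\lambda&1-\alpha+\lambda\end{bmatrix}\otimes I_n$$

on the first two blocks and $\lambda I$ on the last two. With $f=(\mathbf 1,-\mathbf 1,0,0)$ and $e=(0,0,\mathbf 1,-\mathbf 1)$, set

$$T=\frac\sigma{\sqrt{2m}}(ef^\top-fe^\top).$$

These matrices satisfy the hypotheses of Lemma 7. The permutation $\Pi$ that exchanges blocks $1\leftrightarrow2$ and $3\leftrightarrow4$ commutes with both, and hence with the iteration.

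For $0<\varphi<\pi/2$ and $X=\sqrt{2m}\sin\varphi$, consider

$$v(X)=(-\mathbf 1,\ \mathbf 1,\ \exp(j\tau\varphi)\mathbf 1,\ \exp(-j\tau\varphi)\mathbf 1).$$

Here $Ts=-\tau\sigma Xf$ and $Tu=2n\sigma e/\sqrt{2m}$. By (9), the values of $z$ on the first two blocks are

$$\varepsilon-\sigma X\qquad\text{and}\qquad\alpha+\rho+\sigma X,\tag{19}$$

in this order if $\tau=1$ and in the reverse order if $\tau=-1$. On the last two blocks they are

$$1-\lambda(1-\cos\varphi)\pm j(\rho X+2n\sigma)/\sqrt{2m}.$$

For $X>\varepsilon/\sigma$, the next iterate is therefore $v(X')$ or $\Pi v(X')$ for some $X'$. Moreover, $X'\to\rho X+2n\sigma$ uniformly on bounded intervals as $m\to\infty$.

The limiting affine map has slope in $[0,1)$ and fixed point $2n\sigma/g>2\varepsilon/\sigma$. It sends $[2\varepsilon/\sigma,\,4n\sigma/g]$ into its interior, so this interval is invariant under $X\mapsto X'$ for large $m$. Starting from $X=2\varepsilon/\sigma$, every iterate then has $n$ entries equal to $-1$, and PGD does not converge to $w^*$. The squared initial distance tends to

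$$4n+4\varepsilon^2/\sigma^2\le4+4\varepsilon(\varepsilon+g)/\sigma^2,$$

which proves the second claim.

If $\varepsilon\le0$, keep only the first two blocks, with $n=1$ and $T=0$. The values (19) become $\varepsilon\le0$ and $\alpha+\rho>0$. Hence $v=(-1,1)$ is fixed or has period two, where the tie rule of Lemma 7 covers $\varepsilon=0$. Its distance from $\mathbf 1$ is $2$. ∎
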